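# Closed switching sequences for reversal of opinion patterns in undirected signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching transformation lets an agent change its opinion by changing the signs of its interactions. We ask how few agents, by switching repeatedly and then restoring the original graph, can reverse the opinion of every agent. We consider identical agents on a connected, undirected, structurally balanced network with positive second adjacency eigenvalue, and attention between the first two bifurcation values. For instantaneous and smooth edge updates alike, four agents suffice on a cycle, three on a tree whose second eigenvalue is simple, and $O(\sqrt N)$ on a planar graph of bounded degree with $N$ vertices. On regular graphs the least number obeys a Cheeger-type inequality: for fixed degree and interaction weights, a positive fraction of the agents is needed exactly on expanders.

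## I. Introduction

A team that reallocates itself through local decisions should be able to tell how far those decisions reach. A permission given to a few members to change their own tasks may also let them change the tasks of all the others.

We study this issue for the method of Bizyaeva, Amorim, Santos, Franci and Leonard [1], built on the nonlinear opinion dynamics of [2]. In that method an agent changes task by flipping the signs of its edges, instantaneously or through a first-order filter. The outcome of one instantaneous switch is predicted in [1, Sec. V] under an assumption on a stable manifold. It is also observed there that fewer than half of the agents can often switch without changing the choices of the rest.

The second eigenvalue is known to delimit bistability in related models [3], and a recent large-network theory treats fixed graphs [4]. Time-varying signs have been studied for consensus protocols [5], and edge weights have served as controls in other opinion models [6]. Our question is different: *how many agents must take part in a sequence of switches that restores the graph and reverses every opinion?* We know of no earlier work on this number. The effect resembles the sign change of a real eigenvector carried around a degeneracy [7]; see [8] for related cycles on quantum graphs.

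We make four contributions. First, we give a spectral criterion under which the agents along a cut can reverse the network. Second, in the bistable range specified in Assumption 1, we find small reversing sets on cycles, trees and graphs of bounded degree and treewidth. Third, in the same range, we bound the least size of a reversing set on regular graphs from both sides by the spectral gap. Fourth, for $\tanh$ saturation without self-reinforcement, we show that one agent can never reverse a network by instantaneous switches, but sometimes can by smooth ones.

Sections II and III give the preliminaries and the model. Section IV constructs reversing sequences, and Section V bounds the number of agents they need. Section VI interprets the results for task allocation, and Section VII lists what remains open.

## II. Notation and Mathematical Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph on $N\ge2$ vertices. Its adjacency matrix $A$ has eigenvalues $\lambda^*>\lambda_2\ge\dots\ge\lambda_N$. For $\mathcal U\subseteq\mathcal V$, let $A[\mathcal U]$ be $A$ with the rows and columns outside $\mathcal U$ set to zero, and let $\lambda(\mathcal U)\ge0$ be its largest eigenvalue. Vector inequalities $\succeq,\succ$ and matrix inequalities are entrywise. The Euclidean norm is $|\cdot|$, and $h^\pm$ are the positive and negative parts of $h$.

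If $\mathcal U$ is connected and contains an edge, the Perron–Frobenius theorem shows that $\lambda(\mathcal U)$ is simple, has an eigenvector positive on $\mathcal U$, and decreases strictly when a vertex is removed. We also use the following standard results.

**Proposition II.1 (Standard tools).**

1. *(Courant–Fischer.) The form $A-\lambda_2I$ is not positive definite on any plane. In particular, two disjoint nonadjacent sets cannot both have $\lambda(\cdot)>\lambda_2$.*
2. *([9].) A graph of treewidth $w$ has a tree decomposition with bags of size at most $w+1$. If connected vertex sets pairwise intersect or are adjacent, some bag meets all of them.*
3. *(Fast switching [10].) On a compact time interval, a trajectory of a convex combination of finitely many $C^1$ vector fields is a uniform limit of trajectories that switch finitely often among those fields.*
4. *(Nagumo [11].) A closed convex set is forward invariant for a locally Lipschitz field, piecewise continuous in time, if the field has nonpositive inner product with every outward normal at every boundary point.*

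## III. Opinion Dynamics with Repeated Switching

Let $\mathcal K\subseteq\mathcal V$ be the agents allowed to switch, and let $\mathcal R=\mathcal V\setminus\mathcal K$. A *$\mathcal K$-schedule* is a piecewise constant signal $\theta(t)\in\{\pm1\}^N$, with finitely many jumps in bounded intervals, such that $\theta_i\equiv1$ on $\mathcal R$. With $\Theta=\operatorname{diag}\theta$, the opinion and edge dynamics of [1] are

$$\dot x=-dx+uS(\alpha x+\gamma Bx),\qquad \tau\dot B=-B+\Theta A\Theta. \tag{1}$$

Here $d,u,\gamma>0$ and $\alpha,\tau\ge0$. For $\tau=0$ the second equation means $B=\Theta A\Theta$. The function $S$ acts entrywise. It is $C^2$, odd, bounded, strictly increasing and strictly concave on $[0,\infty)$, with $S'(0)=1$.

Multiplying $x$ by a fixed diagonal sign matrix turns any structurally balanced signature into the all-positive one [1, Sec. IV], and commutes with every schedule. Taking $A\ge0$ therefore loses no generality. Put $u^*=d/(\alpha+\gamma\lambda^*)$. The next lemma is standard for concave cooperative systems [12].

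**Lemma III.1 (Convergence in an orthant).** *Let $u>u^*$. For $B\equiv A$ there is a unique equilibrium $x^*\succ0$, and it attracts every nonzero $x(0)\succeq0$. Moreover, $x(t)\to x^*$ whenever $x(0)\succ0$, $0\le B(t)\le A$ and $B(t)\to A$.*

*Proof.* The system is cooperative. For $B\equiv A$, the field is nonnegative at small multiples of the Perron vector and nonpositive at large multiples of $\mathbf 1$. The solutions from these points converge monotonically to positive equilibria.

Suppose $x,x'$ are positive equilibria and $s=\min_j x_j/x'_j<1$ is attained at $i$. Strict concavity gives
$$dx_i\ge uS\big(s(\alpha x'+\gamma Ax')_i\big)>s\,dx_i',$$
a contradiction. So the positive equilibrium is unique. A nonzero nonnegative solution becomes positive at once, and comparison gives convergence.

In the time-varying case, $(1-\eta)A\le B(t)\le A$ eventually, for each $\eta>0$. As $\eta\downarrow0$, the positive equilibrium for $(1-\eta)A$ increases to a positive equilibrium for $A$, hence to $x^*$. Comparison applies again. ∎

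From now on $u>u^*$, $x(0)=x^*$, and $B(0)=A$ if $\tau>0$. A schedule is *closed* if $\theta(t)=\mathbf 1$ for all large $t$. The set $\mathcal K$ is *reversing* if some closed $\mathcal K$-schedule gives $x(t)\to-x^*$. The *reversal number* $\rho$ is the least size of a reversing set, or $\infty$ if there is none.

**Assumption 1 (Bistable range).** $\lambda_2>0$ and $u^*<u<u_2:=d/(\alpha+\gamma\lambda_2)$.

This is the range of attention used in [1, Sec. V].

## IV. Closed Switching Sequences as a Tool for Opinion Reversal

### A. Averaged switching

A *relaxed schedule* is a piecewise constant probability law on the admissible $\theta$. Its dynamics are obtained by averaging the edge equation if $\tau>0$, and the opinion equation if $\tau=0$. By Proposition II.1(3), an open set reached by a relaxed schedule is also reached by an ordinary one.

Call $M=\mathbb E\,\Theta A\Theta$ the *target* of the law. Linearizing at $x=0$, removing a positive scalar factor and rescaling time gives

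$$\dot\xi=B\xi,\qquad \tau'\dot B=-B+M,\qquad \tau'=u\gamma\tau. \tag{2}$$

**Lemma IV.1 (Selection of a direction).** *Let $M\ge0$ be a constant target with simple largest eigenvalue $\mu$ and unit eigenvector $\phi\succeq0$. If $B(0)\ge0$, $\xi(0)\succeq0$ and $\phi^T\xi(0)>0$, then $\xi/|\xi|\to\phi$ and $B\to M$ in (2).*

*Proof.* Write $B=M+\epsilon(t)(B(0)-M)$, where $\epsilon(t)=e^{-t/\tau'}$, or $\epsilon\equiv0$ if $\tau=0$. Let $h=e^{-\mu t}\xi$. Since $M-\mu I$ is negative semidefinite and $\epsilon$ is integrable, Grönwall's inequality shows that $h$ is bounded. Its component orthogonal to $\phi$ solves a stable linear equation with vanishing input, so it tends to zero.

Since $B\ge(1-\epsilon)M\ge0$, we have $h\succeq0$ and $\frac{d}{dt}\phi^Th\ge-\mu\epsilon\,\phi^Th$. Thus $\phi^Th$ stays bounded away from zero. ∎

### B. Synthesis of a reversing sequence

**Theorem IV.2 (Reversal across a cut).** *Let $u>u^*$ and $\tau\ge0$. Partition $\mathcal V$ into $\mathcal V_1,\mathcal V_2$, and let $\mathcal K$ contain both ends of every edge between them. If*

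$$\lambda(\mathcal R)<\min\{\lambda(\mathcal V_1),\lambda(\mathcal V_2)\}\quad\text{and}\quad u(\alpha+\gamma\lambda(\mathcal R))<d, \tag{3}$$

*then $\mathcal K$ is reversing.*

The construction has five steps. ***Step 1.*** Cancel the edges at $\mathcal K$ by fast switching, so that all opinions become small. ***Step 2.*** Let $\mathcal V_1$ dominate. ***Step 3.*** Pass its opinion across one cut edge with the opposite sign. ***Step 4.*** Let $\mathcal V_2$ dominate. ***Step 5.*** Restore the graph. On the two sides, the direction of the state approximately follows the half turn
$$(+,+)\to(+,0)\to(+,-)\to(0,-)\to(-,-).$$

*Proof.* We may assume both sides are connected. Indeed, choose components $\mathcal D_i$ of $\mathcal V_i$ with $\lambda(\mathcal D_i)=\lambda(\mathcal V_i)$. Replace $\mathcal V_2$ by the component of $\mathcal V\setminus\mathcal D_1$ containing $\mathcal D_2$, and $\mathcal V_1$ by its complement. Both new sides are connected and satisfy (3). Every new cut edge leaves $\mathcal D_1$, so it was already a cut edge.

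*Targets.* Fix a cut edge $ab$ with $a\in\mathcal V_1$, $b\in\mathcal V_2$. Besides $A$, we use the following targets. Unmentioned signs equal $1$.

| Law of $\theta$ | Target |
|---|---|
| Independent fair signs on $\mathcal K$ | $M_0=A[\mathcal R]$ |
| Independent fair signs on $\mathcal K\cap\mathcal V_2$ | $M_1=A[\mathcal V_1]+A[\mathcal V_2\cap\mathcal R]$ |
| Independent fair signs on $\mathcal K\cap\mathcal V_1$ | $M_2=A[\mathcal V_2]+A[\mathcal V_1\cap\mathcal R]$ |
| Independent fair signs on $\mathcal K\setminus\{b\}$, and $\theta_b=-\theta_a$ | $M_-=A[\mathcal R]-A[\{a,b\}]$ |

By (3), the largest eigenvalue of $M_i$ is simple for $i=1,2$. Its unit eigenvector $\phi_i$ is positive on $\mathcal V_i$ and zero elsewhere.

*The linear system.* Let
$$\mathcal O=\{(\xi,B):\xi\prec0,\ B_{ij}>0\text{ for all }ij\in\mathcal E\}.$$
Here and below, $B$ is omitted from the state if $\tau=0$. Call a state *good* if some relaxed schedule steers it into $\mathcal O$ in finite time under (2). The good states form an open set, invariant under positive scaling of $\xi$. Consequently, a state is good if it can be steered arbitrarily close to a good state, up to scaling. We work backwards.

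The state $(-\phi_2,M_2)$ is good: target $A$, applied for unit time, makes every edge weight positive and every coordinate negative.

Next consider $(\phi_1,M_1)$. Let $J$ be diagonal, with entries $1$ on $\mathcal V_1$ and $-1$ on $\mathcal V_2$. The pair $(J\xi,JBJ)$ obeys (2) with target $JMJ$, and
$$JM_1J=M_1,\qquad JM_2J=M_2,\qquad JM_-J=A[\mathcal R]+A[\{a,b\}].$$
Apply $M_-$ for unit time. Since $(\phi_1)_a>0$, we obtain $JBJ\ge0$, $J\xi\succeq0$ and $(J\xi)_b>0$. Now apply $M_2$. Lemma IV.1 gives $J\xi/|\xi|\to\phi_2$, that is, $(\xi/|\xi|,B)\to(-\phi_2,M_2)$. So $(\phi_1,M_1)$ is good.

Finally, $(\xi,M_0)$ is good for every nonzero $\xi\succeq0$. Target $A$ makes $\xi$ positive, and then Lemma IV.1 with target $M_1$ leads to $(\phi_1,M_1)$.

*The nonlinear system.* Start at $(x^*,A)$ and apply the law of $M_0$. For $\tau>0$ we have $B(t)\ge0$ and $B(t)\to M_0$. On the nonnegative orthant,

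$$-dx\preceq\dot x\preceq(-d+u\alpha+u\gamma B)x. \tag{4}$$

For $\tau=0$, (4) holds with $B=M_0$. To see this, write the argument of $S$ for agent $i$ as $p+Y$, where $p=(\alpha x+\gamma M_0x)_i\ge0$ and $Y$ has a symmetric law. Then
$$\mathbb E\,S(p+Y)=\tfrac12\mathbb E\,[S(Y+p)-S(Y-p)]\in[0,p].$$
In both cases $x(t)\succ0$. Multiplying (4) by $x^T$ and using (3) gives $x(t)\to0$.

Choose $t_n\to\infty$ such that $x(t_n)/\epsilon_n\to\xi\succeq0$, where $\epsilon_n=|x(t_n)|$. From time $t_n$, apply a fixed relaxed schedule that steers $(\xi,M_0)$ into $\mathcal O$ for the linearized system. The variable $x/\epsilon_n$ obeys the same equations as $x$, with saturation $S(\epsilon_ns)/\epsilon_n$. These functions are 1-Lipschitz and converge locally uniformly to $s$. By continuous dependence, the nonlinear state reaches $\mathcal O$ for large $n$.

An ordinary schedule therefore also reaches $\mathcal O$. Set $\theta=\mathbf 1$ from then on. Lemma III.1, applied to $-x$, gives $x\to-x^*$. ∎

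### C. Small reversing sets

Under Assumption 1, the second condition in (3) follows from $\lambda(\mathcal R)\le\lambda_2$. Also, $\mathcal G$ is neither a star nor a triangle, so it has two disjoint edges. Putting them on opposite sides shows that $\mathcal V$ is reversing, so $\rho\le N$. The tree cases below follow Fiedler's analysis of eigenvectors of trees [13].

**Corollary IV.2.1 (Nodal cuts, cycles and trees).** *Let Assumption 1 hold, let $\tau\ge0$, and let $\psi$ be an eigenvector for $\lambda_2$.*

1. *If $\psi$ has no zero entry, the ends of the edges on which it changes sign form a reversing set. On a tree this set consists of two adjacent agents.*
2. *On a cycle, $\rho\le4$.*
3. *On a tree, $\rho\le\nu+2$, where $\nu$ is the multiplicity of $\lambda_2$.*

*Proof.* 1) Take $\mathcal V_1=\{\psi>0\}$ and $\mathcal V_2=\{\psi<0\}$. If $h$ is the restriction of $\psi$ to a component of $\mathcal V_1$, then
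$$h^TAh=\lambda_2|h|^2+h^TA\psi^->\lambda_2|h|^2.$$
The same argument applies to $\mathcal V_2$. Thus $\lambda(\mathcal V_i)>\lambda_2$, and both sides are connected by Proposition II.1(1). On a tree there is therefore only one cut edge.

An agent in $\mathcal R$ has the same sign of $\psi$ as all its neighbors. Hence the positive vector $p=\psi^++\psi^-$ satisfies $A[\mathcal R]p\preceq\lambda_2p$. This gives $\lambda(\mathcal R)\le\lambda_2$, and (3) holds.

2) Apply 1) to $\psi_j=\cos(2\pi j/N+c)$ with generic $c$.

3) By 1), we may assume that $\psi$ vanishes at a vertex $v$ and not at all its neighbors. The neighboring values sum to zero, so at least two branches at $v$ have eigenvalue $\lambda_2$.

No branch has spectral radius above $\lambda_2$. Otherwise let $\phi$ be its Perron vector, and let $\phi'$ be that of another branch with spectral radius at least $\lambda_2$. In the basis $\phi,\ \phi'+\epsilon\mathbf 1_{\{v\}}$, the form $A-\lambda_2I$ has diagonal entries at least $c$ and $c\epsilon$, for some $c>0$, and off-diagonal entry $O(\epsilon)$. For small $\epsilon>0$ this contradicts Proposition II.1(1).

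Let $n\ge2$ branches have spectral radius $\lambda_2$. Nonzero combinations of their Perron vectors that sum to zero over the neighbors of $v$ are eigenvectors of $A$, so $n\le\nu+1$. Let $\mathcal K$ consist of $v$ and its neighbors in these branches, and let $\mathcal V_1$ be one of the branches. Then $\lambda(\mathcal R)<\lambda_2\le\min_i\lambda(\mathcal V_i)$. ∎

**Corollary IV.2.2 (Treewidth).** *Let Assumption 1 hold and $\tau\ge0$. If $\mathcal G$ has maximum degree $\Delta$ and treewidth $w$, then $\rho\le(\Delta+2)(w+1)$. In particular, $\rho=O(\Delta\sqrt N)$ on planar graphs.*

*Proof.* Fix a tree decomposition of width $w$. By Proposition II.1(1,2), some bag $X_0$ meets every connected set with $\lambda(\cdot)>\lambda_2$. Thus $\lambda(\mathcal V\setminus X_0)\le\lambda_2$.

If some bag meets every edge, then $\rho\le N\le(\Delta+1)(w+1)$. Otherwise choose, for each bag $X$, a component $\mathcal D_X$ of $\mathcal V\setminus X$ with $\lambda(\mathcal D_X)=\lambda(\mathcal V\setminus X)>0$. No bag meets all these components, so two of them are disjoint. Call them $\mathcal D_X,\mathcal D_Y$, with $\lambda(\mathcal D_X)\le\lambda(\mathcal D_Y)$.

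Take $\mathcal V_1=\mathcal D_X$, and let $\mathcal K$ consist of $X_0$, $X$ and the neighbors of $X$. This set contains the ends of all cut edges and meets every component of $\mathcal V\setminus X$. Hence $\lambda(\mathcal R)<\lambda(\mathcal V_1)\le\lambda(\mathcal V_2)$ and $\lambda(\mathcal R)\le\lambda_2$. Finally, planar graphs have treewidth $O(\sqrt N)$ [14]. ∎

## V. The Number of Agents Needed

### A. Regular networks

**Theorem V.1 (Cheeger-type inequality for reversal).** *Let $\mathcal G$ be $k$-regular with spectral gap $g=k-\lambda_2$. Under Assumption 1, for every $\tau\ge0$,*

$$\frac{\gamma g}{768(\alpha+\gamma k)}\,N<\rho\le7N\sqrt{kg}+1. \tag{5}$$

*Thus, along such networks with $k,\alpha,\gamma$ fixed and $N\to\infty$, the fraction $\rho/N$ stays bounded away from zero if and only if $g$ does.*

*Proof of the upper bound.* Since $k\ge2$ and $\rho\le N$, assume $g<1/2$. Put
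$$Q(h)=\sum_{ij\in\mathcal E}(h_i-h_j)^2=k|h|^2-h^TAh.$$
We find a cut by the level-set method of Cheeger's inequality [15]. Let $A\psi=\lambda_2\psi$ with $|\psi^+|^2=N$. The eigenvalue equation gives $Q(\psi^\pm)\le g|\psi^\pm|^2$. If $c(s)$ counts the edges leaving $\{\psi>s\}$, then
$$\int_0^{1/2}c(s)\,ds\le\sum_{ij\in\mathcal E}|\psi_i^+-\psi_j^+|\le\sqrt{kN/2}\,\sqrt{gN}.$$
Choose $s\in(0,1/2)$ with $c(s)\le N\sqrt{2kg}$, and set $\mathcal V_1=\{\psi>s\}$. The vector $h=(\psi-s\mathbf 1)^+$ has $|h|\ge\sqrt N/2$ and $Q(h)\le gN$. Using $h$ and $\psi^-$ as test vectors gives
$$\lambda(\mathcal V_1)\ge k-4g,\qquad\lambda(\mathcal V_2)\ge k-g.$$

Let $r\ge1$ be the largest integer strictly below $(2g)^{-1/2}$. Take a closed walk that traverses each edge of a spanning tree twice, and mark its start and every $r$-th vertex along it. There are at most $2N/r+1\le4N\sqrt{2g}+1$ marks.

Suppose $h$ vanishes at the marks. Between consecutive marks, $2\max|h_i|$ is at most the sum of the absolute increments. By Cauchy–Schwarz, the sum of $h_i^2$ over that segment is at most $r^2/4$ times the sum of the squared increments. Adding over segments gives $|h|^2\le r^2Q(h)/2$.

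Let $\mathcal K$ consist of the marks and the ends of the cut edges. Then $\lambda(\mathcal R)\le k-2/r^2<k-4g$, so Theorem IV.2 applies. Moreover,
$$|\mathcal K|\le2N\sqrt{2kg}+4N\sqrt{2g}+1\le7N\sqrt{kg}+1.\qquad∎$$

*Proof of the lower bound.* We construct a cone that no schedule can leave. Use the normalized inner product $\langle a,b\rangle=a^Tb/N$ and its norm $\|\cdot\|$. Set
$$P=\frac{\alpha I+\gamma A}{\alpha+\gamma k},\qquad \delta=\frac{\gamma g}{\alpha+\gamma k}\in(0,1),\qquad\kappa=\frac{|\mathcal K|}{N},$$
and suppose $\kappa\le\delta/768$. On $\mathbf 1^\perp$ the spectrum of $I-P$ lies in $[\delta,2]$.

*Normalization.* By regularity, $x^*=\bar x\mathbf 1$. At each time $B$ is a convex combination of admissible matrices $\Theta A\Theta$, which we write as an expectation. With $z=x/\bar x$ and time rescaled by $d$,
$$\dot z=-z+f(y),\qquad y=\mathbb E\,\Theta P\Theta z,\qquad f(s)=\frac{u}{d\bar x}S\big((\alpha+\gamma k)\bar xs\big).$$
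Here $f(1)=1$ and $\beta:=f'(0)=u/u^*<1/(1-\delta)$. The cube $[-1,1]^N$ is invariant, so we may redefine $f(s)=s$ for $|s|>1$. Then $f(s)/s$ is nonincreasing on $(0,\infty)$, with values in $[1,\beta]$.

For $m>0$, $q=f(m)/m$ and $s\ne m$, we claim

$$0\le\frac{f(s)-f(m)}{s-m}\le\frac{2q}{1+q/\beta}\le\frac{2q}{2-\delta}. \tag{6}$$

If $s\ge0$ or $s\le-m$, the slope is at most $q$. Otherwise put $F=f(|s|)\le qm$. Since $|s|\ge F/\beta$, the slope is at most $(qm+F)/(m+F/\beta)$, which is nondecreasing in $F$. This proves (6). By oddness, the same bounds hold for secants through $-m$.

*The cone.* Define
$$\mathcal H=\{b:\ b_i=1\text{ on }\mathcal R,\ |b_i|\le1\text{ on }\mathcal K\},$$
$$\mathcal C_\eta=\{m(b+e):\ m\ge0,\ b\in\mathcal H,\ \|e\|\le\eta\}.$$
We have $\langle\mathbf 1,b+e\rangle\ge1-2\kappa-\eta$. When this is positive, $\mathcal C_\eta$ is a closed convex cone containing $\mathbf 1$ but not $-\mathbf 1$. It suffices to prove that $\mathcal C_{1/4}$ is invariant.

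Let $z=m(b+e)\ne0$ be a boundary point with outward normal $n\ne0$. Then $\langle n,z\rangle=0$, and $b$ and $e$ maximize $\langle n,\cdot\rangle$ over $\mathcal H$ and over the ball, respectively. We may therefore take $n=e$, and
$$\|e\|=\tfrac14,\qquad\langle e,b\rangle=-\|e\|^2,\qquad b_i=\pm1\text{ whenever }e_i\ne0.$$
Put $\zeta=y/m-b$. Where $e_i\ne0$, (6) gives $f(y_i)=m(qb_i+L_i\zeta_i)$ with $0\le L_i\le2q/(2-\delta)$. Since $e_i\zeta_i\le(e_i+\zeta_i)^2/4$,

$$\frac{\langle e,\dot z\rangle}{mq}\le-\|e\|^2+\frac{\|e+\zeta\|^2}{4-2\delta}. \tag{7}$$

*The spectral estimate.* For each admissible $\Theta$, put $e'=\Theta e$ and $c=\mathbf 1-\Theta b$. Then
$$e+\zeta=\mathbb E\,\Theta\big[(I+P)e'+(I-P)c\big].$$
We have $\|c\|^2\le4\kappa$ and $\langle\mathbf 1,e'\rangle=-\|e\|^2+\langle c,e'\rangle$. Hence
$$\langle\mathbf 1,e'\rangle^2\le(\tfrac14+2\sqrt\kappa)^2\|e\|^2\le\tfrac18\|e\|^2,\qquad 4\|c\|^2\le\tfrac\delta3\|e\|^2.$$
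For $s\in[\delta,2]$,
$$\frac{(2-s)^2}{4-8\delta/3}+\frac{s^2}{4}\le1.$$
Indeed, the left side is convex, equality holds at $s=2$, and at $s=\delta$ the inequality reduces to $\delta^2\le\delta$. By Cauchy–Schwarz,
$$\big((2-s)a_1+sa_2\big)^2\le(4-\tfrac83\delta)a_1^2+4a_2^2$$
for all real $a_1,a_2$. Summing in an eigenbasis of $I-P$, with the constant direction treated separately, gives
$$\|(I+P)e'+(I-P)c\|^2\le(4-\tfrac83\delta)\|e\|^2+\tfrac83\delta\langle\mathbf 1,e'\rangle^2+4\|c\|^2\le(4-2\delta)\|e\|^2.$$
By convexity, $\|e+\zeta\|^2$ obeys the same bound. Thus (7) is nonpositive, and Proposition II.1(4) applies. ∎

**Remark V.1 (Repetition matters).** With $\mathcal K=\emptyset$, the invariant cone $\mathcal C_{1/4}$ contains every sign vector with at most $N/64$ negative entries. So, in the setting of Theorem V.1, one instantaneous switch $\Theta$ of at most $N/64$ agents cannot lead to $-\Theta x^*$. On a long cycle, four agents can reverse the others by repeated switching but not by one such switch.

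**Remark V.2 (Sharpness).** For fixed $\alpha,\gamma$, each side of (5) is attained up to a constant factor by a family with $g\to0$. On cycles the upper bound is $O(1)$.

For the lower bound, take two copies of a 14-regular graph on $n$ vertices with gap at least $3$; arbitrarily large ones exist [16]. Replace corresponding edges $ab,a'b'$ by $ab',a'b$. Vectors that agree on the two copies have the spectrum of the original graph. For a vector $(h,-h)$, write $h=m\mathbf 1+\xi$ with $\xi\perp\mathbf 1$. Then
$$\tfrac12Q(h,-h)\ge|\xi|^2+(h_a+h_b)^2\ge\max\{|\xi|^2,\tfrac43m^2\}.$$
Together with the test vector $(\mathbf 1,-\mathbf 1)$, this gives $1/n\le g\le4/n$.

Take the copies as sides and $\mathcal K=\{a,b,a',b'\}$. Then $\lambda(\mathcal V_i)\ge14-2/n$. If $h_a=h_b=0$, then $|\xi|^2\ge2|h|^2/n$, so $\lambda(\mathcal R)\le14-6/n$. Hence $\rho\le4$ under Assumption 1, while $gN\ge2$.

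On strong expanders, the fraction one half suggested in [1] is nearly safe against reversal by any schedule.

**Proposition V.2 (Strong expanders).** *Let $\mathcal G$ be $k$-regular, $u>u^*$ and $\tau\ge0$. With $\mu=\max_{i\ge2}|\alpha+\gamma\lambda_i|/(\alpha+\gamma k)$,*
$$\rho\ge\big(\tfrac12-\mu-\sqrt{2\mu}\big)N.$$

*Proof.* Keep the notation of the lower bound above. Let $\eta=\sqrt{2\mu}$, $\kappa<\frac12-\mu-\eta$ and $z=m(b+e)\in\mathcal C_\eta$ with $m>0$. Splitting off the mean gives $P\Theta z=m_\theta\mathbf 1+r_\theta$, where
$$m_\theta>m\eta(1+\eta),\qquad\|r_\theta\|\le\mu m(1+\eta).$$
Thus $y=m'b'+r$, with $m'=\mathbb E\,m_\theta$, $b'=\mathbb E[m_\theta\theta]/m'\in\mathcal H$ and $\|r\|\le\eta m'/2$.

The first two inequalities in (6) do not use Assumption 1. They bound the secant slopes through $\pm m'$ by $2f(m')/m'$. So $f(y)$ lies within distance $\eta f(m')$ of $f(m')\mathcal H$. Hence $f(y)\in\mathcal C_\eta$, and the cone is invariant. ∎

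### B. Isolated switching agents

**Theorem V.3 (Isolated instantaneous switches are harmless).** *Let $S=\tanh$, $\alpha=0$, $\tau=0$ and $u>u^*$. Suppose the agents of $\mathcal K$ are at pairwise distance at least three. Then every $\mathcal K$-schedule keeps $x_j(t)\ge0$ for all $j\in\mathcal R$ and $t\ge0$. In particular $\rho\ge2$, with equality for the trees of Corollary IV.2.1(1).*

*Proof.* Between switches, $z=\gamma\Theta x$ obeys $\dot z=-dz+u\gamma S(Az)$. A switch only changes signs of coordinates in $\mathcal K$.

Put $\Phi(s)=\int_0^sS$ and $\omega(s)=sS(s)/\Phi(s)$. For $s>0$, $\omega(s)$ is the average of $1+2r/\sinh 2r$ over $(0,s)$ with weight $S(r)$. So $\omega$ is decreasing and at most $2$.

For $i\in\mathcal K$ of degree $n$, define
$$\sigma=\sum_{j\sim i}z_j,\qquad\ell=\min_{j\sim i}z_j,\qquad q=\sigma-n\ell,\qquad F_i=\frac{\Phi(\sigma)-\Phi(q)}{n}-\Phi(z_i).$$
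Let $\Omega$ be the open set where $z_j>0$ on $\mathcal R$ and every $F_i>0$. Switches preserve $\Omega$, because $\Phi$ is even and no two agents of $\mathcal K$ are adjacent.

In $\Omega$ we have $0\le q<\sigma$ and $|z_i|<\sigma$. If $j\sim i$, all other neighbors of $j$ lie in $\mathcal R$. Hence $\dot z_j=-dz_j+u\gamma S(z_i)+p_j$ with $p_j\ge0$. With $p=\sum_{j\sim i}p_j$, almost everywhere
$$\dot\sigma=-d\sigma+nu\gamma S(z_i)+p,\qquad\dot q\le-dq+p,\qquad\dot z_i=-dz_i+u\gamma S(\sigma).$$
In $\dot F_i$ the terms $u\gamma S(\sigma)S(z_i)$ cancel, and the contribution of $p$ is nonnegative. Therefore
$$\dot F_i\ge-d\left[\frac{\sigma S(\sigma)-qS(q)}{n}-z_iS(z_i)\right]\ge-d\,\omega(\sigma)F_i\ge-2dF_i.$$
At a first exit time from $\Omega$ we would still have $F_i>0$, which forces $\ell>0$. Agents in $\mathcal R$ with no neighbor in $\mathcal K$ satisfy $\dot z_j\ge-dz_j$ and also remain positive. So there is no exit, and by continuous dependence $\overline\Omega$ is invariant too.

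The vector $\mathbf 1_{\mathcal R}$ belongs to $\Omega$, and its unswitched trajectory converges to $\gamma x^*$. Thus $\gamma x^*\in\overline\Omega$, which proves the claim. ∎

The restriction $\tau=0$ cannot be dropped.

**Proposition V.4 (Smooth switching by one agent).** *Let $S=\tanh$, $\alpha=0$ and $d=u=\gamma=1$. For every sufficiently large star, the center alone is reversing for all sufficiently small $\tau>0$.*

*Proof.* Let there be $n$ leaves. We have $B=c(t)A$, and the opinions $z$ of the center and $\ell$ of each leaf satisfy
$$\dot z=-z+\tanh(nc\ell),\qquad\dot\ell=-\ell+\tanh(cz).$$
First treat $c\in[-1,1]$ as a piecewise constant control, and put $\epsilon=n^{-1/4}$.

Hold $c=\epsilon$. By Lemma III.1 the state approaches a positive equilibrium, at which $\ell<\epsilon$ and $z\ge\tanh(\sqrt n\,z/2)$. For large $n$ we thus reach $z>3/4$ and $0<\ell<\epsilon$.

Now set $c=-1$. Since $\dot z\ge-2$, we have $z>1/4$ for a quarter of a time unit. During that time $\dot\ell\le-\tanh(1/4)$ whenever $\ell\ge0$, so $\ell$ becomes negative while $z>0$. Lemma III.1, applied to $(z,-\ell)$, gives $\ell\to-\tanh(1)+o(1)$ as $t\to\infty$, where $o(1)$ refers to $n\to\infty$. Wait until $\ell<-0.7$.

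Finally, hold $c=\epsilon$ for unit time. Throughout, $\ell\le-0.7e^{-1}+\epsilon<-1/5$, and at the end $z\le2e^{-1}-1+o(1)<0$. The state now lies in the open set $\mathcal O$ from the proof of Theorem IV.2.

Each $cA$ is the target of a relaxed schedule. As $\tau\downarrow0$, the filtered weight converges to the control above in $L^1$ and at the final time. So for small $\tau>0$ a relaxed schedule, and hence an ordinary one, reaches $\mathcal O$. Lemma III.1 completes the reversal. ∎

## VI. Applications to Multi-Robot Task Allocation

*a) Exchanging tasks.* The design of [1] fixes two subteams but leaves open which task each receives. Passing from $x^*$ to $-x^*$ exchanges the tasks, so a reversing set supplies this missing control using only the existing edge updates. Under Assumption 1, four robots suffice in a ring, and the middle two suffice in a chain with an even number of robots. By oddness, the same schedule exchanges the tasks back. It also tolerates small timing errors, since it only has to reach an open set.

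*b) Faulty or hostile switching.* The same maneuver is a vulnerability that leaves no trace in the final graph. Under Assumption 1, every planar network of bounded degree has a set of $O(\sqrt N)$ robots that can perform it. Among regular networks of fixed degree and interaction weights, Theorem V.1 shows that expansion is necessary and sufficient for protection against a small fixed fraction of the team.

## VII. Final Remarks

We showed that a closed sequence of switching transformations by very few agents can reverse a whole bistable network, and that on regular graphs the spectral gap bounds the number required from both sides. Our schedules are designed with knowledge of the graph, use fast switching and pass close to the neutral state. We have not bounded their duration or their number of switches. Directed graphs, lower bounds that grow with $N$ on irregular graphs, and Theorem V.3 with $\alpha>0$ remain open.
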